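# The cost of aiming locally: sharp sample complexity of SGD for interpolation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Drusvyatskiy, Belkin, Davis and Ma showed that SGD solves interpolation problems with $O(\kappa\theta^{-2}\log(1/\varepsilon))$ samples if quadratic growth, aiming with parameter $\theta$, and a further *uniform* aiming condition hold on a ball around the initial point. We determine how far this theorem can be improved. Its rate is optimal among all stochastic first-order algorithms, and uniform aiming cannot be dropped. Without it, on a ball whose radius is $R$ times the initial distance to the solutions, SGD with the best schedule of stepsizes and batch sizes needs

$$\Theta\Big(\frac{\kappa^2}{\theta^3R^2}+\frac{\kappa}{\theta^2}\log\frac1\varepsilon\Big)$$

samples, provided $R\gtrsim\sqrt{\log(\kappa)/\theta}$. A stepsize warm-up attains this bound. On smaller balls, every algorithm needs exponentially many queries. The main example is a five-dimensional ratchet that converts gradient noise into steady motion along the solution set. It also shows that the $\kappa^2$ complexity of SGD under the Polyak–Łojasiewicz inequality is tight.

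## 1 Introduction

When a model can fit all of its training data, gradient noise vanishes at the solutions and SGD can converge linearly. Under the Polyak–Łojasiewicz (PŁ) inequality, the known guarantees use a stepsize of order $1/(\kappa\beta)$ and need about $\kappa^2$ iterations [2, 3]. Here $\beta$ is the smoothness constant and $\kappa$ is the condition number. Gradient descent needs only about $\kappa$ iterations.

Liu et al. [1] closed this gap with the *aiming* condition, which asks the negative gradient to point partly towards the nearest solution. For neural networks, such conditions are available only on a ball around the initialization, so one must also keep the iterates in that ball. For this purpose their main theorem assumes *uniform aiming*, which involves every solution in the ball.

The second assumption may look like an artifact of the proof. Aiming makes the distance to the solutions contract, and the noise shrinks with that distance. However, aiming says nothing about motion parallel to the solution set.

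> We show that gradient noise can carry SGD along the solution set for $\sqrt\kappa$ times the initial distance, even when the solution set is flat. On smaller balls, no choice of stepsizes and batch sizes recovers the fast rate, and we find the best rate that remains.

### 1.1 Outline of main results

Let $\mathcal L(w)=\mathbb E\,\ell(w,z)$ be an average of nonnegative losses with $\beta$-Lipschitz gradients, and let $S$ be its zero set. Suppose that on the ball $B_r(w_0)$,

$$\mathcal L(w)\ge\frac\alpha2\operatorname{dist}^2(w,S),\tag{QG}$$

$$\langle\nabla\mathcal L(w),w-\operatorname{proj}_S(w)\rangle\ge\theta\,\mathcal L(w).\tag{Aiming}$$

Put $\kappa=\beta/\alpha$, and let $R$ be the ratio of $r$ to the initial distance to $S$.

**Theorem 1.1 (Informal).** *If $R\gtrsim\sqrt{\log(\kappa)/\theta}$, then optimally tuned SGD needs, in the worst case,*

$$\Theta\Big(\frac{\kappa^2}{\theta^3R^2}+\frac{\kappa}{\theta^2}\log\frac1\varepsilon\Big)$$

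*samples to reduce the squared distance to $S$ by a factor $\varepsilon$. The first term is forced by a single problem in $\mathbb R^5$ that defeats all schedules and satisfies the PŁ inequality everywhere.*

Take $\theta=1$. For $R\gtrsim\sqrt\kappa$, uniform aiming can be removed from the theorem of [1] at no cost. For polylogarithmic $R$, aiming alone improves on the PŁ bound $\kappa^2$ by only logarithmic factors.

**Theorem 1.2 (Informal).** *Every stochastic first-order algorithm needs $\Omega(\kappa\theta^{-2}\log(1/\varepsilon))$ queries, even if the assumptions hold globally and the solution is unique. If they hold only on a ball with $R\lesssim\sqrt{\log(\kappa)/\theta}$, then the number of queries needed is exponential in the dimension, even with exact gradients.*

### 1.2 Comparison to existing work

| Reference | Assumptions | Bound | Samples |
|---|---|---|---|
| [2] | global $\alpha$-PŁ | upper, SGD | $\kappa^2\log\frac1\varepsilon$ |
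| [1, Theorem 2.5] | aiming and uniform aiming on a ball | upper, SGD | $\frac{\kappa}{\theta^2}\log\frac1\varepsilon$ |
| [7] | least squares | lower, any method | $\kappa$ |
| **Corollary 3.2** | global $\alpha$-PŁ | lower, SGD | $\kappa^2$ |
| **Corollary 3.1** | aiming on a ball, $R\gtrsim\sqrt{\log(\kappa)/\theta}$ | upper and lower, SGD | $\frac{\kappa^2}{\theta^3R^2}+\frac{\kappa}{\theta^2}\log\frac1\varepsilon$ |
| **Theorem 2.3** | aiming on a ball, $R\lesssim\sqrt{\log(\kappa)/\theta}$ | lower, any first-order method | $e^{\Omega(d/R^2)}$ |
| **Theorem 2.4** | global aiming and uniform aiming | lower, any first-order method | $\frac{\kappa}{\theta^2}\log\frac1\varepsilon$ |

*Table 1. All rows assume smooth nonnegative losses, interpolation and quadratic growth.*

Under the PŁ inequality, Yue, Fang and Lin [4] proved that gradient descent is optimal with exact gradients. Masiha, Kiyavash and Thiran [5] found the sharp noise term for oracles with bounded variance. Their oracle need not come from smooth, nonnegative, interpolating losses, so it does not settle the setting of [2]. Kassing and Kruse [6] showed that for $C^2$ objectives the *asymptotic* rate of SGD near a solution equals its rate on quadratics. Our example is $C^\infty$, and it shows that reaching this regime can cost $\kappa^2$ samples.

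With a unique solution, aiming becomes quasar-convexity, for which deterministic lower bounds appear in [9]. The closest result to Theorem 2.4 is due to Saad, Lee and Orabona [8]. For additive Gaussian noise, they obtained the factor $\theta^{-2}$ up to a logarithm by surrounding a steep well with a shallow slope. We use that shape at infinitely many scales, with interpolating losses, and we allow samples to be reused.

The factor $\sqrt{\log\kappa}$ also appears in the path length of gradient descent on quadratics [10]. Theorem 2.3 hides a random direction behind a soft projection, a device taken from [11].

Ratchets that rectify noise are classical in physics [12, 13]. Chaudhari and Soatto [14] argued through a diffusion model that anisotropic noise makes SGD circulate, and Damian, Ma and Lee [15, Appendix F.2] gave a numerical example of cycling. Gupta and Wojtowytsch [16] discuss tangential motion of momentum methods under aiming. What is new here is a ratchet that satisfies the assumptions of [1], works for every schedule, and moves as fast as those assumptions allow.

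## 2 Main results

We minimize $\mathcal L(w)=\mathbb E_{z\sim\mathcal P}\,\ell(w,z)$ over a Euclidean space. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. We always take $0<\alpha\le\beta$ and $\theta\in(0,1]$. The following conditions are those of [1].

**Assumption 1 (Local regularity).**

1. **(Interpolation)** The losses are nonnegative, and $S=\{\mathcal L=0\}$ satisfies $\operatorname{dist}(w_0,S)\le D$.
2. **(Smoothness)** Almost every $\ell(\cdot,z)$ is differentiable, with $\beta$-Lipschitz gradient on $B_r(w_0)$.
3. **(Quadratic growth)** Inequality (QG) holds on $B_r(w_0)$.
4. **(Aiming)** Each $w\in B_r(w_0)$ satisfies (Aiming) for some nearest point of $S$.

We write $\kappa=\beta/\alpha$ and $R=r/D$.

**Assumption 2 (Uniform aiming).** For all $w\in B_r(w_0)$ and $w'\in S\cap B_r(w_0)$,

$$\langle\nabla\mathcal L(w),w-w'\rangle\ge\theta\mathcal L(w)-\rho\operatorname{dist}(w,S).$$

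A *schedule* is a deterministic sequence of stepsizes $\eta_t\in(0,2/\beta]$ and batch sizes $b_t\ge1$. It may depend on the problem. SGD draws independent samples $z_{t,i}\sim\mathcal P$ and sets

$$w_{t+1}=w_t-\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}\nabla\ell(w_t,z_{t,i}).$$

The *cost* of $w_T$ is $\sum_{t<T}b_t$. Proofs omitted from the text are in the appendices.

### 2.1 SGD on a ball: the lower bound

The next theorem is the main result.

**Theorem 2.1 (A ratchet).** *Let $\kappa\ge C$ and $1\le R\le c\sqrt{\kappa/\theta}$. There is a problem on $\mathbb R^5$, with two equally likely $C^\infty$ losses, that has the following properties.*

1. *Assumption 1 holds, and Assumption 2 holds with $\rho=C\alpha\theta rR$.*
2. *On all of $\mathbb R^5$, the losses have $\beta$-Lipschitz gradients and $\|\nabla\mathcal L\|^2\ge2\theta^2\alpha\mathcal L$.*
3. *Fix any schedule and any $T$ such that either*
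   - *(a) the cost of $w_T$ is at most $c\kappa^2/(\theta^3R^2)$, or*
   - *(b) $\eta_t/b_t\ge C\theta^2R^2/(\kappa\beta)$ for all $t<T$, and $T\le\exp(c\sqrt{\kappa/\theta})$.*

   *Then with probability at least $1-\exp(-c\sqrt{\kappa/\theta})$,*

$$\operatorname{dist}(w_t,S)\ge D/5\quad\text{and}\quad\mathcal L(w_t)\ge\mathcal L(w_0)/6\qquad\text{for all }t\le T.$$

Here is the idea. One coordinate carries the residual, and reducing it takes a total stepsize of about $1/(\alpha\theta)$. A second, stiff coordinate receives all the noise. At stepsize $\eta$ and batch size one, it fluctuates with amplitude about $D\sqrt{\eta\alpha}$.

The other three coordinates are parallel to $S$ inside the ball. Each lies in a sawtooth potential whose phase is switched by the noisy coordinate. Switching can move these coordinates forward by a tooth but never back by one. If the teeth are as long as the fluctuations, the distance traveled before the residual shrinks is about

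$$\frac{\beta\cdot D\sqrt{\eta\alpha}}{\alpha\theta}=\frac{D\sqrt{\kappa\beta\eta}}{\theta}.\tag{2.1}$$

Outside the ball, the solution set bends away and the ratchet drives the iterates uphill.

### 2.2 SGD on a ball: a matching warm-up schedule

The estimate (2.1) is the worst possible, apart from a term that is present even without noise. As the distance to $S$ shrinks, so does the drift, and the stepsize can safely grow.

**Theorem 2.2 (Convergence without uniform aiming).** *Fix $\delta\in(0,\frac12)$. Suppose Assumption 1 holds with $R\ge56\,\delta^{-1}\sqrt{\log(1+\kappa)/\theta}$. Run SGD with batch size one in stages $k=0,1,\dots$, where stage $k$ takes $\lceil6/(\alpha\theta\eta^{(k)})\rceil$ steps of size*

$$\eta^{(k)}=\min\Big\{\frac\theta{2\beta},\,2^k\bar\eta\Big\},\qquad\bar\eta=\frac{\delta^2\theta^2R^2}{10^4\kappa\beta}.$$

*With probability at least $1-\delta$, the iterates never leave $B_{r/4}(w_0)$. For each $\varepsilon\in(0,1)$ there is a deterministic*

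$$T=O\Big(\frac{\kappa^2}{\delta^2\theta^3R^2}+\frac\kappa{\theta^2}\log\frac1{\delta\varepsilon}\Big)$$

*such that $\operatorname{dist}^2(w_T,S)\le\varepsilon D^2$ with probability at least $1-2\delta$.*

### 2.3 Lower bounds for all algorithms

We now allow any randomized algorithm. A *query* consists of a point $w$, inside or outside the ball, and the label of a new or previously used sample $z$. The answer is $\ell(w,z)$ and $\nabla\ell(w,z)$.

The first result shows that the radius required in Theorem 2.2 is necessary.

**Theorem 2.3 (Small balls).** *Let $\kappa\ge C$ and $1\le R\le c\sqrt{\log(\kappa)/\theta}$. For each $d$ there is a random noiseless problem on $\mathbb R^{1+d}$ that satisfies Assumption 1, has a globally $\beta$-Lipschitz gradient, and has the following property. Any algorithm making $n$ queries returns a point within $D/2$ of $S$ with probability at most $2(n+1)\exp(-d/(512R^2))$.*

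The second shows that no first-order method improves on the rate of [1].

**Theorem 2.4 (Optimality of the fast rate).** *Let $\kappa\ge C$ and $\varepsilon\le c$. There is a random problem with a unique minimizer, satisfying Assumption 1 with $r=\infty$, that has the following property. Any algorithm making at most $c\kappa\theta^{-2}\log(1/\varepsilon)$ queries achieves $\operatorname{dist}^2(\hat w,S)\le\varepsilon D^2$ with probability at most $1/4$.*

Since the minimizer is unique, these problems satisfy Assumption 2 with $\rho=0$.

## 3 Consequences for stepsizes and uniform aiming

Let $N^\star$ be the least cost at which some schedule achieves $\operatorname{dist}^2(w_T,S)\le\varepsilon D^2$, with probability at least $1/2$, on every problem satisfying Assumption 1 with the given parameters.

**Corollary 3.1 (Sample complexity of SGD).** *Let $\kappa\ge C$, $\varepsilon\le c$ and $R\ge1$. If $R\le c\sqrt{\log(\kappa)/\theta}$, then $N^\star=\infty$. If $R\ge C\sqrt{\log(\kappa)/\theta}$, then*

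$$N^\star=\Theta\Big(\frac{\kappa^2}{\theta^3R^2}+\frac\kappa{\theta^2}\log\frac1\varepsilon\Big).$$

*Proof.* The first claim is Theorem 2.3 with $d\to\infty$. The upper bound is Theorem 2.2 with $\delta=1/4$. Theorem 2.4 gives the second term of the lower bound. Theorem 2.1 gives the first term when $R\le c\sqrt{\kappa/\theta}$. For larger $R$, the first term is $O(\kappa/\theta^2)$. ∎

The authors of [1] suspected that the PŁ inequality by itself cannot give a faster rate. Setting $\theta=R=1$ in Theorem 2.1 confirms this for SGD.

**Corollary 3.2 (PŁ alone).** *For $\kappa\ge C$, there is a $\beta$-smooth interpolation problem satisfying $\|\nabla\mathcal L\|^2\ge2\alpha\mathcal L$ everywhere on which every schedule needs $\Omega(\kappa^2)$ samples to reach $\mathcal L(w_t)<\mathcal L(w_0)/6$ with probability $1/2$. With batch size one and a constant stepsize in $[C/(\kappa\beta),2/\beta]$, it needs $\exp(c\sqrt\kappa)$ steps.*

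Thus both the stepsize and the power of $\kappa$ in [2] are sharp when $\mathcal L$ and the sampled losses have comparable smoothness.

The warm-up in Theorem 2.2 is also necessary. Constant and decaying schedules pay the cost $\kappa^2/R^2$ again for each digit of accuracy.

**Corollary 3.3 (Warm-up is necessary).** *Consider the problem of Theorem 2.1 with $\theta=1$, and let $\varepsilon\le c$. Suppose $\eta_t/b_t$ is nonincreasing and $\operatorname{dist}^2(w_T,S)\le\varepsilon D^2$ with probability at least $1/2$. Then the cost of $w_T$ is at least*

$$\min\Big\{e^{c\sqrt\kappa},\ c\,\frac{\kappa^2}{R^2}\log\frac1\varepsilon\Big\}.$$

Finally, we find how much uniform aiming is needed. Theorem 2.5 of [1] assumes $\rho\lesssim\alpha\theta r$. Its argument tolerates more, as we record next.

**Lemma 3.4 (After [1]).** *Suppose Assumptions 1 and 2 hold with $R\ge8$. For $\eta_t=\theta/(2\beta)$ and $b_t=1$,*

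$$\mathbb P\big(\operatorname{dist}^2(w_t,S)>\varepsilon D^2\big)\le\frac{64}{R^2}+\frac{512\rho}{\alpha\theta rR}+\frac1\varepsilon e^{-t\theta^2/(4\kappa)}.$$

So the threshold for $\rho$ has order $\alpha\theta rR$. Below $c\alpha\theta rR$, the fast rate holds for all $R\ge C$. Above $C\alpha\theta rR$, the problem of Theorem 2.1 is admissible and the term $\kappa^2/(\theta^3R^2)$ returns in full.

## 4 Conclusion

The rate of [1] is optimal, and its tolerance in uniform aiming can be raised by a factor $R$ and no further. Without uniform aiming, SGD has two critical radii. It can solve the problem once $R\gtrsim\sqrt{\log(\kappa)/\theta}$, and it attains the fast rate from the start once $R\gtrsim\sqrt{\kappa/\theta}$.

Theorem 2.1 concerns SGD with schedules fixed in advance. It makes no claim about momentum, variance reduction, or stepsizes chosen from observed gradients. Its constants are very large and have not been optimized. The example has large third derivatives, and it does not affect the results of [1] for wide networks, where $\rho$ is small.

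## A Missing proofs

### A.1 Proof of Theorem 2.1

The losses built below have $\beta_0$-Lipschitz gradients for an absolute constant $\beta_0\ge2$. After rescaling the variable and the loss, we may assume $D=1$ and $\beta=\beta_0$. Then $r=R\ge1$ and $\eta_t\le1$. The hypotheses say that $\alpha$ and $\alpha\theta r^2$ are smaller than an absolute constant of our choice.

#### Step 1: The construction

Write $w=(x,y,v)\in\mathbb R^3\times\mathbb R\times\mathbb R$ and $p=x_1+x_2+x_3$. Start at $w_0=(0,0,1)$.

*The ratchet.* Fix a smooth $1$-periodic function $P:\mathbb R\to[0,1]$ and a constant $a\in(0,\frac12]$ with $|P'|,|P''|\le1$ and $P'\le-2a$ on $[0,\frac12]$. Define

$$G_1=(0,\infty),\qquad G_2=\{Y\ne0:\log|Y|\in[0,8)+16\mathbb Z\},$$

$$G_3=\{Y\ne0:\log|Y|\in[4,12)+16\mathbb Z\}.$$

Let $\lambda_j$ be the convolution of the indicator of $G_j$ with a fixed smooth probability density supported in $[-1,1]$. Its first two derivatives are bounded by an absolute constant $C_0$. The function $\lambda_1$ will detect sign changes of $y$, while $\lambda_2$ and $\lambda_3$ will detect its decay.

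Fix the absolute constants

$$\gamma=e^{-17},\quad\omega=e^{-30},\quad m=\lceil256e^{360}/\omega^2\rceil,\quad h=\frac{8a}m,\quad e_0=\frac{3C_0}h,\quad Q_*=\frac{(e_0+1)^2}{\omega^2},$$

and the parameters

$$s=\frac{2^{32}\alpha\theta r}h,\qquad\sigma=\sqrt{h\alpha/2},\qquad K=\Big\lfloor\frac{h}{2^{16}\alpha\theta}\Big\rfloor.$$

Then $s$, $\sigma$ and $s^2/(\alpha\theta)$ are as small as we wish, and $K=\Theta(\kappa/\theta)$ is as large as we wish. Set

$$W(x,y)=s^2\sum_{j=1}^3\Big[\lambda_j(y/s)\,P(x_j/s)+\big(1-\lambda_j(y/s)\big)P(x_j/s-\tfrac12)\Big].$$

We have $0\le W\le3s^2$, $|\partial_{x_j}W|\le s$, $|\partial_yW|\le3C_0s$ and $\|\nabla^2W\|\le C$.

*The residual.* Fix a smooth odd function $\nu$ with $0\le\nu'\le1$, with $\nu'=1$ on $[-6,6]$ and $\nu'=0$ outside $[-7,7]$. Fix a smooth compactly supported $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $[-10,10]$ and $|\zeta'|\le1/14$. Put

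$$\varphi(p)=p-r\nu(p/r),\qquad u=v+p-r\,\nu(p/r)\,\zeta\big((v+p)/r\big).$$

The function $\varphi$ is nondecreasing and $1$-Lipschitz, vanishes on $[-6r,6r]$, and satisfies $|\varphi(p)-p|\le7r$. Since $|\nu|\le7$,

$$u=v+\varphi(p)\quad\text{wherever either side has absolute value less than }3r.\tag{A.1}$$

Moreover $\partial_vu\ge\frac12$ and $\|\nabla u\|\le3$. The Hessian of $u$ is $O(1/r)$ and vanishes unless $|u|=O(r)$.

*The losses.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[\frac14,2]$ and equals $1$ on $[\frac12,1]$. Let

$$g(u)=256\,\alpha u^2\exp\Big(-(2-2\theta)\int_0^u\frac{\psi(t)}t\,dt\Big).$$

The integral lies in $[0,\log8]$, and $ug'=(2-(2-2\theta)\psi)g$. Hence $|g''|\le C\alpha$ and

$$4\alpha u^2\le g\le256\alpha u^2,\qquad2\theta g\le ug'\le2g,\qquad 0\le g'\le512\alpha\theta\ \text{ on }[\tfrac12,1].\tag{A.2}$$

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. For a uniform sign $z\in\{\pm1\}$, define

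$$\mathcal L(w)=g(u)+\frac h2y^2+\chi(u)W(x,y),\qquad\ell(w,z)=\mathcal L(w)+z\sigma\chi(u)\nu(y).$$

#### Step 2: Verification of the assumptions

Where $\chi\neq0$ we have $g\ge\alpha/4$. Since $s^2/(\alpha\theta)$ is small, it follows that

$$\chi\cdot\big(W+(\partial_yW)^2/h\big)\le\theta g\quad\text{everywhere.}\tag{A.3}$$

*Interpolation and smoothness.* The losses are nonnegative because

$$\sigma\chi|\nu(y)|\le\tfrac h2y^2+\tfrac\alpha4\chi^2\le\tfrac h2y^2+g.$$

The solution set is $S=\{y=0,\ v=-\varphi(p)\}$. The derivative bounds of Step 1 bound the Hessians of both losses by an absolute constant $\beta_0$.

*The PŁ inequality.* The term $\chi'W$ is nonnegative and vanishes where $g'<0$. So (A.2) gives

$$(\partial_v\mathcal L)^2\ge(g')^2/4\ge4\theta^2\alpha g.$$

From $hy=\partial_y\mathcal L-\chi\partial_yW$ and (A.3), we get $\mathcal L\le2g+(\partial_y\mathcal L)^2/h$. Since $2\alpha\le h$, these two estimates give $2\theta^2\alpha\mathcal L\le\|\nabla\mathcal L\|^2$.

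*Growth and aiming.* Let $w\in B_r(w_0)$. Then $|p|\le\sqrt3r$, and $u=v$ near $w$. The point $\bar w=(x,0,0)$ lies in $S$ and is within $2r$ of $w$. Points of $S$ with $|p|>6r$ are farther than $2r$ from $w$. All other points of $S$ lie in the subspace $y=v=0$. Thus $\bar w=\operatorname{proj}_S(w)$, and (QG) follows from (A.2). By (A.2) and (A.3),

$$\begin{aligned}\langle\nabla\mathcal L(w),w-\bar w\rangle&=vg'+v\chi'W+hy^2+\chi y\,\partial_yW\\&\ge2\theta g+\tfrac h2y^2-\chi(\partial_yW)^2/(2h)\\&\ge\theta g+\tfrac h2y^2+\chi W\ \ge\ \theta\mathcal L(w).\end{aligned}$$

Any $w'\in S\cap B_r(w_0)$ has the form $(x',0,0)$. Since $\chi(v)\le4|v|$,

$$|\langle\nabla\mathcal L(w),\bar w-w'\rangle|\le\chi(v)\sqrt3s\cdot2r\le14sr\operatorname{dist}(w,S).$$

This is Assumption 2 with $\rho=14sr=C\alpha\theta r^2$. Claims 1 and 2 are proved.

#### Step 3: The ratchet advances

Two estimates hold along every trajectory. First, induction gives $|y_t|\le(3C_0s+\sigma)/h\le1$, so $\nu'(y_t)=1$. Second, the gradient of each loss in $(x,v)$ has norm $O(\alpha|u|+s+\sigma)$, and it equals $g'\nabla u$ when $u\le\frac14$. Therefore

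$$\begin{aligned}|u_{t+1}-u_t|&\le u_t/8&&\text{if }u_t>0,\\|u_{t+1}-u_t|&\le C\alpha\eta_tu_t&&\text{if }0<u_t\le\tfrac14.\end{aligned}\tag{A.4}$$

Call $\{\frac12\le u\le1\}$ the *plateau*. There, $X=x_j/s$, $Y=y/s$ and $v$ evolve by

$$\begin{aligned}X_{t+1}&=X_t-\eta_t\big[\lambda_j(Y_t)P'(X_t)+(1-\lambda_j(Y_t))P'(X_t-\tfrac12)+g'\varphi'/s\big],\\Y_{t+1}&=(1-h\eta_t)Y_t-\eta_t\,\partial_yW/s-\eta_t(\sigma/s)\bar z_t,\\v_{t+1}&=v_t-\eta_tg'.\end{aligned}$$

Here $\bar z_t$ is the average of $b_t$ independent signs, and $0\le g'\varphi'/s\le a$.

**Lemma A.1 (One-way motion).** *While the iterates are on the plateau, the counter $\lfloor2x_j/s\rfloor$ never decreases. Suppose a stay on the plateau contains two intervals of steps, each of total stepsize at least $1/(2a)$, with $\lambda_j(Y_t)=1$ throughout one and $\lambda_j(Y_t)=0$ throughout the other. Then the counter increases between the start of the first interval and the end of the second.*

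*Proof.* Freeze $Y_t$ and the term $g'\varphi'/s$. The update is then a nondecreasing function of $X_t$, because $\eta_t|P''|\le1$. It moves every point of $\frac12\mathbb Z$ to the right. This proves the first claim.

Suppose the counter stays constant. If it is even, then $X_t\in[0,\frac12)+\mathbb Z$, and each step with $\lambda_j=1$ increases $X_t$ by at least $a\eta_t$. If it is odd, each step with $\lambda_j=0$ does the same. In both cases $X_t$ gains at least $\frac12$ over one of the two intervals, a contradiction. ∎

Fix a deterministic time $t_0$. Let $t_k$ be the first $t$ with $\sum_{t_0\le i<t}\eta_i\ge k/a$. We group the steps as follows.

- *Window* $k$ consists of the steps $t_k\le t<t_{k+1}$. Its total stepsize is within $1$ of $1/a$, so it is at least $1/(2a)$.
- *Block* $i$ consists of windows $im,\dots,(i+1)m-1$. Any $m$ consecutive windows have total stepsize within $1$ of $8/h$.
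- The *epoch* started at $t_0$ consists of blocks $0,\dots,K-1$.

Define the linear process

$$Z_{t_0}=Y_{t_0},\qquad Z_{t+1}=(1-h\eta_t)Z_t-\eta_t(\sigma/s)\bar z_t.\tag{A.5}$$

As long as the iterates stay on the plateau, induction gives $|Y_t-Z_t|\le e_0$.

Call $i\in\{0,\dots,K-3\}$ a *switch* if there are an index $j$ and two windows in blocks $i+1$ and $i+2$ with the following property. On the interval $[Z_t-e_0,Z_t+e_0]$, the function $\lambda_j$ equals $1$ for every $t$ in one window and $0$ for every $t$ in the other.

Suppose the epoch has at least $K/256$ switches and all its steps start on the plateau. By Lemma A.1, each switch $i$ raises a counter during blocks $i+1$ and $i+2$. Each step belongs to at most two such pairs of blocks. So the three counters together gain at least $K/512$, and

$$p\text{ increases by at least }\tfrac s2(K/512-3)\ge sK/2048\ge16r.\tag{A.6}$$

#### Step 4: Every schedule produces switches

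Define the variance of block $i$ by

$$Q_i=(\sigma/s)^2\sum_{t\in\text{block }i}\eta_t^2/b_t,$$

and call the block *quiet* if $Q_i<Q_*$. Let $n_*=(\sigma/s)^2/Q_*$, which has order $1/(\alpha\theta^2r^2)$.

By Cauchy–Schwarz, a block satisfies $\sum\eta_t^2/b_t\ge(\sum\eta_t)^2/\sum b_t\ge1/\sum b_t$. So a quiet block uses more than $n_*$ samples. In case (a) the cost is at most $n_*K/4$, so any epoch completed by time $T$ has at most $K/4$ quiet blocks. In case (b) we have $\eta_t/b_t\ge1/n_*$, so it has none. In both cases $T\le e^{\sqrt K}$, since in case (a) we have $T=O(K^3)$.

Every block has $Q_i\le C/(\alpha\theta^2)\le CK^2$. Lemma B.1 therefore applies with $H=O(\log K)$. It shows that a completed epoch has fewer than $K/256$ switches with probability at most $e^{-2\sqrt K}$. By a union bound over $t_0<T$, with probability at least $1-e^{-\sqrt K}$ every epoch completed by time $T$ has at least $K/256$ switches. Assume this event occurs.

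Suppose $u_{t_0}\in[\frac78,1]$, and follow the epoch started at $t_0$. While the iterates remain on the plateau, $v$ loses at most $512\alpha\theta(8K/h+1)\le\frac18$. By Lemma A.1, $\varphi(p)$ loses at most $3s/2\le\frac18$. So (A.1) and (A.4) show that, during the epoch, $u_t\ge\frac58$ until $u_t$ first exceeds $1$.

If the epoch is completed by time $T$, then $u_t$ must exceed $1$ by its end. Otherwise (A.6) would raise $\varphi(p)$ by at least $16r-14r\ge2$, a contradiction. By (A.4), the next value of $u_t$ that is at most $1$ lies again in $[\frac78,1]$, and the argument repeats.

Since $u_0=1$, we conclude that $u_t\ge\frac58$ for all $t\le T$. The function $u$ is $3$-Lipschitz and vanishes on $S$, so $\operatorname{dist}(w_t,S)\ge\frac15$. Finally, $\mathcal L(w_t)\ge g(\frac58)\ge\frac{25}{64}g(1)$, while $\mathcal L(w_0)\le2g(1)$ by (A.3). ∎

### A.2 Proof of Corollary 3.3

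Keep the normalization above, and assume $T\le e^{c\sqrt\kappa}$. Let $T_1$ be the first $t<T$ with $\eta_t/b_t<1/n_*$, or $T$ if there is none. Apply case (b) up to time $T_1$. With positive probability, both $u_{T_1}\ge\frac58$ and $|u_T|\le3\sqrt\varepsilon$.

On such a trajectory, (A.4) shows that $u_t$ stays positive and enters $(0,\frac14]$ for the last time at a value of at least $\frac7{32}$. Afterwards $u_{t+1}\ge(1-C\alpha\eta_t)u_t$. Hence

$$\sum_{T_1\le t<T}\eta_t\ge c\,\alpha^{-1}\log(1/\varepsilon).$$

By monotonicity, $b_t>n_*\eta_t$ for all these $t$. The cost is therefore at least $c\,\alpha^{-2}r^{-2}\log(1/\varepsilon)$. ∎

### A.3 Proof of Theorem 2.2

Let $w\in B_{r/4}(w_0)$. Then $\operatorname{dist}(w,S)\le r/2$, so a nearest solution $\bar w$ lies in $B_{3r/4}(w_0)$. Almost every loss has zero value and zero gradient at $\bar w$. Hence $\mathcal L(w)\le\frac\beta2\operatorname{dist}^2(w,S)$ and $\|\nabla\ell(w,z)\|\le\beta r/2$.

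A gradient step of size at most $1/\beta$ therefore stays in $B_r(w_0)$. Nonnegativity and the descent lemma give $\|\nabla\ell(w,z)\|^2\le2\beta\ell(w,z)$. For $w^+=w-\eta\nabla\ell(w,z)$ with $\eta\le\theta/(2\beta)$, we obtain

$$\mathbb E\operatorname{dist}^2(w^+,S)\le\operatorname{dist}^2(w,S)-\eta\theta\mathcal L(w)\le(1-\tfrac{\eta\alpha\theta}2)\operatorname{dist}^2(w,S),\tag{A.7}$$

$$\mathbb E\,\mathcal L(w^+)\le\mathcal L(w)-\eta\|\nabla\mathcal L(w)\|^2+\eta^2\beta^2\mathcal L(w).\tag{A.8}$$

Inequality (A.7) is the contraction of [1]. It follows by expanding $\|w^+-\bar w\|^2$ and using (Aiming) and (QG).

Let $\tau$ be the exit time from $B_{r/4}(w_0)$, and let $1_t$ be the indicator of $\{\tau>t\}$. Let $I_k$ be the set of steps in stage $k$, let $T_k$ be its first step, and put $D_k=4^{-k}D$. Each stage has total stepsize between $6/(\alpha\theta)$ and $7/(\alpha\theta)$. Since $e^{-3}\le1/16$ and $1_{t+1}\le1_t$, inequality (A.7) gives

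$$\mathbb E[1_{T_k}\operatorname{dist}^2(w_{T_k},S)]\le D_k^2,\qquad\mathbb E\sum_{t\in I_k}\eta_t1_t\big(\mathcal L(w_t)+\alpha D_k^2\big)\le\frac{8D_k^2}\theta.\tag{A.9}$$

Now use the nonnegative potential $\Phi=\log(1+\mathcal L/(\alpha D_k^2))$. By (A.8) and concavity of the logarithm,

$$\mathbb E\,\Phi(w^+)\le\Phi(w)-\frac{\eta\|\nabla\mathcal L(w)\|^2}{\mathcal L(w)+\alpha D_k^2}+\eta^2\beta^2.$$

Jensen's inequality and (A.9) give $\mathbb E[1_{T_k}\Phi(w_{T_k})]\le\log(1+\kappa)$. Summing over the stage yields

$$\mathbb E\sum_{t\in I_k}\frac{\eta_t1_t\|\nabla\mathcal L(w_t)\|^2}{\mathcal L(w_t)+\alpha D_k^2}\le\log(1+\kappa)+\frac{7\kappa\beta\,2^k\bar\eta}\theta.$$

Combine this with (A.9) by Cauchy–Schwarz and sum over $k$:

$$\mathbb E\sum_{t\ge0}\eta_t1_t\|\nabla\mathcal L(w_t)\|\le D\Big(4\sqrt{\frac{\log(1+\kappa)}\theta}+\frac{12\sqrt{\kappa\beta\bar\eta}}\theta\Big).$$

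The rest of $w_{t\wedge\tau}-w_0$ is a martingale. Its total variance is at most

$$\sum_t2\beta\eta_t^2\,\mathbb E[1_t\mathcal L(w_t)]\le\theta\sum_t\eta_t\,\mathbb E[1_t\mathcal L(w_t)]\le D^2,$$

by (A.7). Doob's inequality bounds its expected supremum by $2D$. Markov's inequality now gives

$$\mathbb P(\tau<\infty)\le\frac4R\Big(7\sqrt{\frac{\log(1+\kappa)}\theta}+\frac{12\sqrt{\kappa\beta\bar\eta}}\theta\Big)\le\delta.$$

Take the least $k$ with $16^{-k}\le\delta\varepsilon$, and set $T=T_k$. By (A.9), the probability that $\tau>T$ and $\operatorname{dist}^2(w_T,S)>\varepsilon D^2$ is at most $\delta$. Finally,

$$T\le\sum_{j<k}\frac7{\alpha\theta\eta^{(j)}}\le\frac{14}{\alpha\theta\bar\eta}+\frac{14\kappa k}{\theta^2}.\qquad∎$$

### A.4 Proof of Lemma 3.4

Use the notation of Section A.3, and let $\bar w_0$ be a nearest solution to $w_0$. For $w\in B_{r/4}(w_0)$, Assumption 2 gives

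$$\mathbb E\|w^+-\bar w_0\|^2\le\|w-\bar w_0\|^2+2\eta\rho\operatorname{dist}(w,S).$$

By (A.7), $\mathbb E[1_t\operatorname{dist}(w_t,S)]\le(1-\eta\alpha\theta/4)^tD$. Hence

$$\mathbb E\|w_{t\wedge\tau}-\bar w_0\|^2\le D^2+\frac{8\rho D}{\alpha\theta}.$$

At the exit time, the distance to $\bar w_0$ exceeds $r/8$. Markov's inequality gives the first two terms of the bound. The third follows from (A.7) and Markov's inequality on the event $\{\tau>t\}$. ∎

### A.5 Proof of Theorem 2.3

Take $D=1$, $r=R$ and $w_0=0$. Write $w=(x,y)\in\mathbb R\times\mathbb R^d$. Let $\xi$ be a uniformly random unit vector in $\mathbb R^d$, and set

$$a=\frac1{32r},\qquad b=\frac{4\theta}a,\qquad\mathbf n=(a,\sqrt{1-a^2}\,\xi),\qquad t(w)=1-\langle\mathbf n,w\rangle.$$

Fix a nondecreasing function $H$ with Lipschitz derivative such that $H=0$ on $(-\infty,0]$, $H(t)=t^2$ on $[0,\frac14]$, $H=5$ on $[\frac12,\frac32]$, and $H(t)\ge t^2$ for all $t\ge0$. Let $\Pi$ be a smooth radial $1$-Lipschitz map into $B_{4r}(0)$ that is the identity on $B_{3r}(0)$ and has second derivative $O(1/r)$. Define

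$$f(w)=\alpha\,e^{b(r-x)}H(t(w)),\qquad\ell=\mathcal L=f\circ\Pi.$$

*Smoothness.* On $B_{4r}(0)$, both the Lipschitz constant of $\nabla f$ and the ratio $\|\nabla f\|/r$ are at most $C\alpha(1+br)^2e^{5br}$. So $\nabla\mathcal L$ is globally Lipschitz with a constant of this form. Since $br=128\theta R^2\le c\log\kappa$, this constant is at most $\beta$.

*Growth and aiming.* Inside $B_{3r}(0)$, the set $S$ agrees with the half-space $\{t\le0\}$. Let $w\in B_r(0)$ have $t=t(w)>0$. Then $t\le2r$, so the nearest solution is $\bar w=w+t\mathbf n$. We have $\mathcal L(w)\ge\alpha t^2$, and

$$\langle\nabla\mathcal L(w),w-\bar w\rangle=\Big(4\theta t+\frac{tH'(t)}{H(t)}\Big)\mathcal L(w)\ge\theta\mathcal L(w).$$

The first term suffices when $t\ge\frac14$, and the second equals $2$ when $t<\frac14$.

*Hardness.* Call $w$ *blind* if $|\langle(0,\xi),\Pi w\rangle|\le\frac14$. Then $|t(\Pi w)-1|\le\frac38$. Near such a point, $\mathcal L$ agrees with the function obtained by replacing $H$ by $5$, which does not depend on $\xi$. Also $\operatorname{dist}(w,S)\ge\frac58$, because $t\circ\Pi$ is $1$-Lipschitz.

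Run the algorithm on this replacement function. Its $n$ queries and its output are independent of $\xi$. By concentration on the sphere, each fails to be blind with probability at most $2\exp(-d/(512r^2))$. If all are blind, the run on $\mathcal L$ is identical. ∎

### A.6 Proof of Theorem 2.4

Suppose first that $\theta$ is at least an absolute constant. Draw $w^*$ uniformly from $\{\pm D/\sqrt d\}^d$, and let

$$\ell(w,z)=\frac\beta2\sum_jz_j(w_j-w_j^*)^2,$$

where the $z_j$ are independent Bernoulli$(1/\kappa)$ variables. Then $\mathcal L=\frac\alpha2\|w-w^*\|^2$. After $n\le\frac\kappa4\log(1/\varepsilon)$ samples, each coordinate is unseen with probability at least $\sqrt\varepsilon$. The sign of an unseen coordinate is independent of all answers. For large $d$, the squared error therefore exceeds $\sqrt\varepsilon D^2/4>\varepsilon D^2$ with probability at least $3/4$.

It remains to treat small $\theta$.

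*The construction.* Take $D=2$ and $w_0=0$. Set $\vartheta=C\theta\le1$ and $q=C/\kappa\le1$. Draw $u_0,u_1,\dots$ independently and uniformly from $\{\pm1/\sqrt d\}^d$, and put

$$w^*=\sum_{k\ge0}32^{-k}u_k,\qquad p_0(w)=w,\qquad p_{k+1}(w)=32\,(p_k(w)-u_k).$$

A sample consists of independent variables $(I_k,\xi_k)_{k\ge0}$. Here $I_k$ is Bernoulli$(q)$, and $\xi_k\in\{\pm1/\sqrt d\}^d$ has independent coordinates and mean $\vartheta u_k$.

Fix smooth monotone functions $H$ and $\zeta$, with $H=0$ on $[0,\frac18]$, $H=1$ on $[\frac14,\infty)$, $\zeta=1$ on $[0,8]$ and $\zeta=0$ on $[9,\infty)$. Define

$$f_k(p)=H(\|p-u_k\|)\Big[1-\zeta(\|p\|)+\zeta(\|p\|)\frac{I_k}q\Big(1-\frac{\vartheta(100-\|p\|^2)+2\langle\xi_k,p\rangle}{400}\Big)\Big],$$

$$\ell(w,z)=100\alpha\Big[(\|w\|-4)_+^2+\sum_{k\ge0}32^{-2k}f_k(p_k(w))\Big].$$

*Interpolation and smoothness.* The losses are nonnegative. They vanish at $w^*$, because $p_k^*=p_k(w^*)$ satisfies $\|p_k^*-u_k\|\le\frac1{31}$.

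Level $k$ is locally constant unless $32^k\|w-w^*\|\in[\frac1{11},11]$. So at most two levels vary near any $w\ne w^*$. Near $w^*$, the loss is $O(\|w-w^*\|^2)$ and its gradient is $O(\|w-w^*\|)$. Thus the gradient is globally Lipschitz with constant $O(\alpha/q)$, which is at most $\beta$ by the choice of $q$.

*Growth and aiming.* The mean of $f_k$ is

$$F_k(p)=H(\|p-u_k\|)\Big[1-\frac\vartheta{400}\zeta(\|p\|)\big(101-\|p-u_k\|^2\big)\Big].$$

The bracket lies in $[\frac12,1]$. Where $\|p-u_k\|\ge\frac18$, we have $\langle p-u_k,p-p_k^*\rangle\ge\frac12\|p-u_k\|^2$. Where $\zeta'\neq0$, we have $\langle p,p-p_k^*\rangle\ge0$ and $\|p-u_k\|^2\le100$.

So every term of $\langle\nabla F_k(p),p-p_k^*\rangle$ given by the product rule is nonnegative. If $\|p\|\le8$ and $\|p-u_k\|\ge\frac14$, their sum is at least $\vartheta/6400$. The derivative of $(\|w\|-4)_+^2$ along $w-w^*$ is at least twice its value.

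For $\|w\|>8$, this last term dominates $\mathcal L$ and gives both (QG) and (Aiming). For $\|w\|\le8$ and $w\ne w^*$, let $k$ be the first level with $\|p_k-u_k\|>\frac14$. Then $\|p_k\|\le8$, and all levels $j\le k-2$ vanish. Hence $\|w-w^*\|\le10\cdot32^{-k}$ and

$$50\alpha\,32^{-2k}\le\mathcal L(w)\le C\alpha\,32^{-2k},\qquad\langle\nabla\mathcal L(w),w-w^*\rangle\ge\frac{\alpha\vartheta}{64}\,32^{-2k}.$$

These estimates give (QG), and they give (Aiming) by the choice of $\vartheta$.

*Hardness.* Say that $w$ *hits* level $k$ if $\|p_k(w)-u_k\|\le\frac12$. A point that hits a level also hits all earlier ones. If $w$ misses level $k$, then $f_j=1$ near $p_j(w)$ for all $j>k$. The answer at $w$ then depends only on the earlier levels and on $(I_k,I_k\xi_k)$.

Count the output as a last query. Phase $0$ starts with the first query, and phase $k$ starts with the first query that hits level $k-1$. Condition on the algorithm's random seed and on all data of the levels before $k$. This fixes the history up to the start of phase $k$ and leaves the law of level $k$ unchanged.

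Let $n=\lfloor1/(400q\vartheta^2)\rfloor$. Simulate phase $k$ by answering each query as if it missed level $k$. The simulation agrees with the true run up to the first hit. By Markov's inequality, with probability at least $9/10$ its first $n$ answers involve at most $M=\lfloor1/(40\vartheta^2)\rfloor$ distinct samples with $I_k=1$. On that event, its first $n+1$ queries are functions of $M$ copies of $\xi_k$ and of variables independent of $u_k$.

If those copies were unbiased, each such query would be independent of $u_k$. A hit requires $\langle p_k/\|p_k\|,u_k\rangle\ge\sqrt3/2$, which would have probability at most $e^{-3d/8}$ by Hoeffding's inequality. The likelihood ratio of the biased copies has second moment $(1+\vartheta^2)^{Md}\le e^{d/40}$. By Cauchy–Schwarz, each query hits with probability at most $e^{-d/6}$.

Choose $d$ with $(n+1)e^{-d/6}\le1/10$. Call a phase *short* if it ends after fewer than $n+1$ misses. We have shown that each phase is short with probability at most $1/5$.

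Let $J=\lfloor\log_{32}(1/(2\sqrt\varepsilon))\rfloor$. By Markov's inequality, with probability at least $3/4$ fewer than $4J/5$ of the first $J$ phases are short. An output within $2\sqrt\varepsilon$ of $w^*$ hits level $J-1$, so it requires all these phases to end. On this event, that takes more than

$$\frac{(n+1)J}5\ge c\,\frac\kappa{\theta^2}\log\frac1\varepsilon$$

queries. ∎

## B An auxiliary result on linear recursions

We use the process (A.5) and the windows, blocks and constants of Section A.1.

**Lemma B.1 (Many switches).** *Let $K\ge40$, and let $H$ be an integer with $\log Q_*\le H\le K$. Suppose that $Q_i\le e^H$ for all $i<K$ and that at most $K/4$ blocks are quiet. Then, for any value of $Z_{t_0}$, there are at least $K/256$ switches with probability at least*

$$1-\exp\Big(-\frac K{256(H+3)}\Big).$$

*Proof.* The difficulty is that the variances $Q_i$ may vary arbitrarily. We first find many blocks after which they do not grow too quickly.

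*Good blocks.* Define

$$U_i=\max_{0\le l\le i}\gamma^{i-l}\max\{Q_l,Q_*\},\qquad\Delta_i=\log\frac{U_{i+1}}{\gamma U_i}.$$

The $\Delta_i$ are nonnegative and sum to at most $17K+H\le18K$. So at most $K/10$ of them exceed $180$.

Call $i\le K-3$ *good* if block $i$ is not quiet and $\Delta_i,\Delta_{i+1}\le180$. There are at least $K-2-K/4-K/5\ge K/2$ good indices. For a good $i$, we have $U_i=\gamma^{i-l}Q_l$ for some $l$ with $i-H\le l\le i$, and $Q_{i+1}+Q_{i+2}\le2e^{360}U_i$.

*Each good index is a switch with conditional probability at least $1/32$.* Condition on everything before block $\max\{i-H,0\}$. Let $q_k$ be the part of the block variance contributed by window $k$. By averaging, some window $k$ in block $i+1$ satisfies

$$q_k+q_{k+m}\le2e^{360}U_i/m\le\omega^2U_i/128.\tag{B.1}$$

Put $A=Z_{t_k}$ and $A'=Z_{t_{k+m}}$. Over any $m$ consecutive windows, the product of the factors $1-h\eta_t$ lies in $[e^{-8.1},e^{-7.9}]$. Therefore $A$ is a constant plus a weighted sum of independent signs with variance at least $\gamma^{i-l+2}Q_l=\gamma^2U_i$.

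The fourth moment of such a sum is at most three times its squared variance. The Paley–Zygmund inequality and symmetry give

$$\mathbb P\big(|A|\ge\gamma\sqrt{U_i}/2\big)\ge3/32.$$

Next, $A'=\mu A+\xi$, where $\mu\in[e^{-8.1},e^{-7.9}]$ and $\xi$ is symmetric and independent of $A$. Condition on $A$ and $|\xi|$. If $|\xi|\ge2\mu|A|$, ask that $\xi$ have the sign opposite to that of $A$. Otherwise, ask that $\xi A\ge0$. Either request is met with probability at least $1/2$.

So, with probability at least $3/64$, we have $|A|,|A'|\ge10\omega\sqrt{U_i}$ and

$$\text{either}\quad AA'<0\qquad\text{or}\qquad\mu|A|\le|A'|\le3\mu|A|.\tag{B.2}$$

Within window $k$ we can write $Z_t=\pi_t(A+M_t)$, where $\pi_t\in[0.9,1]$ is deterministic and $M_t$ is a martingale of variance at most $2q_k$. The same holds in window $k+m$, with $A'$ and $q_{k+m}$. By Kolmogorov's inequality and (B.1), both martingales stay below $\omega\sqrt{U_i}$ in absolute value, except with probability $1/64$.

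All these events hold together with probability at least $1/32$. Note that $e_0+1\le\omega\sqrt{U_i}$. Hence every $Y$ within $e_0+1$ of $Z_t$ satisfies $|Y-A|\le0.3|A|$ when $t$ is in the first window, and $|Y-A'|\le0.3|A'|$ when $t$ is in the second.

In the first case of (B.2), the set $G_1$ separates the two windows. In the second case, $\log|Y|$ is at distance less than $2$ from $\log|A|$ in the first window, and from $\log|A|-8$ in the second. The number $\log|A|$ is at distance at least $2$ from $8\mathbb Z$ or from $4+8\mathbb Z$. So $G_2$ or $G_3$ separates the two windows. In both cases, $i$ is a switch.

*Concentration.* Whether $i$ is a switch is determined by the end of block $i+2$. Split the good indices into residue classes modulo $H+3$. If a class has $n$ members and $\Sigma'$ of them are switches, then successive conditioning gives

$$\mathbb E\,e^{-\Sigma'}\le\big(1-\tfrac{1-1/e}{32}\big)^n\le e^{-n/64}.$$

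By Hölder's inequality, the total number $\Sigma$ of switches satisfies

$$\mathbb E\,e^{-\Sigma/(H+3)}\le\exp\Big(-\frac K{128(H+3)}\Big).$$

Markov's inequality now gives $\mathbb P(\Sigma\le K/256)\le\exp(-K/(256(H+3)))$. ∎
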